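\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\theta^{\star}}

\begin{document}
\title{The Price of Pooling Evidence in Byzantine-Resilient Distributed Hypothesis Testing: A Logarithmic Law and Near-Optimality of the Min-Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of agents that must identify the true state of the world from the signals of $N$ sensors, while up to $f$ neighbors of each agent are Byzantine. Without adversaries, independent evidence can be added up with little communication. We prove that with adversaries the cost is exponential. For every $f\geq1$, we construct a directed network of size polynomial in $N$, known to all agents, on which the minimax error exponent with $B$ bits per link is $\Theta(\log B)$ throughout the range $N\leq B\leq 2^N$. An exponent of order $N$ can be achieved against every attack on this network, but it takes $2^{\Theta(N)}$ bits; without adversaries it takes one. The matching algorithm runs tempered copies of the min-rule of Mitra, Richards and Sundaram. We also use it to determine, for every network, the optimal rate of learning for agents that hold calibrated beliefs and do not know the graph. The plain min-rule guarantees a fraction $1/N$ of this rate. The largest fraction that any calibrated rule can guarantee with polynomial communication is $\Theta(\log N/N)$.
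\end{abstract}

\section{Introduction}
The statistical reason to connect sensors is that evidence accumulates: $N$ independent sensors give an error exponent $N$ times that of one. In a reliable network this gain is easy to collect, because log-likelihood ratios can be forwarded and summed. The situation is less clear when some agents lie. How much of the evidence in a network survives a Byzantine attack? Can a local rule collect what survives? Must a lightweight resilient rule settle for the evidence of a single agent, or have we simply not found the right rule? In this paper, we answer these questions for directed networks with locally bounded adversaries. Our main finding is that evidence can survive every attack and still be exponentially expensive to collect.

\textbf{Related Literature}: Most rules for non-Bayesian social learning average the beliefs of neighboring agents, either linearly \cite{jad} or log-linearly \cite{nedic,lalitha}. Su and Vaidya \cite{su} studied such rules under Byzantine attacks. Our starting point is the min-rule of Mitra, Richards and Sundaram \cite{mitra}, which replaces averages by minima. Its resilient version exchanges one number per hypothesis. On strongly $(2f+1)$-robust graphs, it rejects a false hypothesis at a rate no smaller than the KL-divergence of the \emph{weakest} regular agent that can detect the falsehood. Later work treats time-varying graphs \cite{wu} and, without adversaries, quantized messages \cite{mitraquant}. Scala et al.\ \cite{scala} recently pointed out that the rate of rejection can be inflated at will by raising beliefs to a power, and argued for the error probability instead. We state our main theorem for the error probability, and consider rates only for calibrated beliefs.

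When sensors report directly to a fusion center, optimal performance under attack is known, and amounts to losing $2f$ sensors \cite{ren,li}. Mallick and Chebolu \cite{mallick} determine the optimal exponent on known undirected graphs with signatures and $f$ faults in total. They allow messages of any length, and leave bit complexity as a separate question. For locally bounded adversaries, the feasibility of broadcast is well understood \cite{koo,tseng,pagourtzis}. The closest lower bound that we know of is that of Srinathan, Pandu Rangan and Kumaresan \cite{srinathan}. They give a directed graph and a non-threshold adversary structure for which perfectly reliable transmission of one bit requires exponential communication. Our bound needs only one adversary per neighborhood, holds on graphs where consistent learning is easy, covers randomized rules that may err, and gives the order of the loss at every budget from linear to exponential.

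\textbf{Our Contributions}: We establish three results.

\textbf{1) A Logarithmic Law for Pooling Evidence}: We construct a network with $N$ identical sensors on which the best error exponent with $B$ bits per link is $\Theta(\log B)$, for all $N\leq B\leq2^N$ (Theorem \ref{thm:main}). The network satisfies the robustness condition of \cite{mitra}. The converse applies to every rule, including rules designed for this network with unlimited computation. This is our main contribution. Theorem \ref{thm:bits} gives the matching guarantee on arbitrary networks.

\textbf{2) The Optimal Rate of Resilient Learning}: For calibrated rules that do not know the graph, we find the optimal rate of rejection at each agent of each network (Theorem \ref{thm:rate}). It is the least total KL-divergence in a set of agents that cannot confirm any claim coming from outside the set. A tempered version of the min-rule approaches this rate arbitrarily closely.

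\textbf{3) Near-Optimality of the Min-Rule}: The plain min-rule guarantees a fraction $1/N$ of the optimal rate. With polynomial communication, this guarantee can be improved by a factor of order $\log N$, and by no more (Theorem \ref{thm:ratebarrier} and Corollary \ref{cor:eff}).

Our converse uses two classical tools: the covering argument of Fischer, Lynch and Merritt \cite{flm}, and the one-way communication bound for the index problem \cite{knr}. The new ingredient is a network that no admissible attack can cut off from its sensors, but in which an attack can plant an index problem of exponential size.

\section{Model and Problem Formulation}
\label{sec:model}
\textbf{Network Model:} Agents $\mathcal{V}=\{1,\ldots,n\}$ communicate in synchronous steps over a fixed directed graph $\cG$. The neighbors of $i$, denoted $\mathcal{N}_i$, are the other agents that can transmit to $i$. Agents $1,\ldots,N$ are \emph{sensors}. The rest are \emph{relays}, and observe nothing.

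\textbf{Observation Model:} The true state $\ts$ lies in $\Theta=\{\theta_1,\ldots,\theta_m\}$. At each time $t\geq1$, sensor $v$ draws a signal $s_{v,t}$ from a strictly positive distribution $l_v(\cdot|\ts)$ on a finite set. Signals are independent across time and across sensors.\footnote{The model of \cite{mitra} also permits correlation across sensors. Our converses apply to that larger model as well. Our positive results use independence.} Logarithms are natural unless marked otherwise. Let $L$ bound all the quantities $|\log (l_v(s|\theta)/l_v(s|\theta'))|$. We write
\[
K_v(\theta,\theta')=D\big(l_v(\cdot|\theta)\,\|\,l_v(\cdot|\theta')\big),\qquad
\beta_v(\theta,\theta')=-\log\sum_s\sqrt{l_v(s|\theta)\,l_v(s|\theta')}
\]
for the KL-divergence and the Bhattacharyya distance. Both are zero for relays.

\textbf{Adversary Model:} As in \cite{mitra}, an unknown set $\cA$ of agents is Byzantine, and the agents in $\cR=\mathcal{V}\setminus\cA$ are regular. The set $\cA$ is \emph{$f$-local}: each regular agent has at most $f$ neighbors in $\cA$. The adversaries know the model, the rule, the true state, any common randomness, and all messages sent so far. They may coordinate and send anything. A possibly randomized strategy for $\cA$ is called an \emph{attack}. There are no signatures.

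\textbf{Learning Rules:} A rule specifies what each regular agent sends on each outgoing link, and what it outputs, given its signals, its received messages, and private or common randomness. In general, a rule may depend on the whole graph and on all likelihoods. It is \emph{oblivious} if each agent sends the same message on all its links and uses only $n,N,f,\Theta$, its own label and likelihoods, and the labels of its neighbors. A rule \emph{uses $B$ bits by time $t$} if, on each link, the sequence of messages that a regular agent sends up to time $t$ lies in a fixed set of size at most $2^B$.

Our first performance measure is the minimax error probability of agent $i$:
\begin{equation}
\varepsilon_i(t,B)=\inf_{\text{rules}}\ \sup_{\ts,\ \cA\not\ni i,\ \text{attacks}}\ \PP\big(\hat\theta_{i,t}\neq\ts\big).
\end{equation}
Here $\hat\theta_{i,t}$ is the decision of $i$ at time $t$, the rules use $B$ bits by time $t$, and $\cA$ is $f$-local. Our second measure is that of \cite{mitra}: agent $i$ outputs a belief vector $\mu_{i,t}$ on $\Theta$, and we ask how fast $-\log\mu_{i,t}(\theta)$ grows for $\theta\neq\ts$. To exclude artificial inflation, we impose the usual requirement of anytime-valid inference \cite{ramdas}.

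\begin{definition}(\textbf{Calibration})
A rule is $C$-calibrated for a given graph and given likelihoods if, for every true state, $f$-local set, attack, regular agent $i$, and $\delta\in(0,1)$, we have $\PP(\inf_t\mu_{i,t}(\ts)\leq\delta)\leq C\delta$.
\end{definition}

The network enters our results through the following notion.

\begin{definition}(\textbf{Closed sets})
Given $\cA$, a set $W\subseteq\cR$ is closed if each of its members has at most $f$ neighbors in $\cR\setminus W$. For $i\in\cR$, let $\cW_i(\cA)$ be the family of closed sets that contain $i$, and define
\begin{equation}
R_i(\ts,\theta)=\min_{W\in\cW_i(\cA)}\ \sum_{v\in W}K_v(\ts,\theta).
\end{equation}
\end{definition}

In words, each member of a closed set could dismiss all of its regular neighbors outside the set as liars. The minimum is well defined, since $\cR$ is closed. Note that $R_i$ depends on $\cA$.

\section{Proposed Learning Rule}
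\label{sec:algo}
Our rule is parameterized by a family of tempering vectors.

\begin{definition}(\textbf{Covering family})
A finite set $\Gamma\subset(0,\infty)^N$ is covering if, for each $x\in[0,\infty)^N$, some $\gamma\in\Gamma$ satisfies $x_v\leq\gamma_v\sum_u x_u$ for all $v$. Its weight is $\rho=\max_{\gamma\in\Gamma}\sum_v\gamma_v\geq1$.
\end{definition}

The family $\{\mathbf{1}\}$ consisting of the all-ones vector is covering, with weight $N$. For finer families, take integers $1\leq k\leq N$ and $q\geq1$, and split the sensors into $k$ groups of size at most $\lceil N/k\rceil$. For positive integers $q_1,\ldots,q_k$ with sum $q+k$, let $\gamma_v=q_j/q$ on group $j$. Call the resulting family $\Gamma_{k,q}$. It is covering: if group $j$ holds a fraction $\phi_j$ of $\sum_ux_u$, the integers $\lfloor q\phi_j\rfloor+1$ sum to at most $q+k$, and can be increased until they sum to $q+k$. Its size is $\binom{q+k-1}{k-1}$, and its weight is at most $\lceil N/k\rceil(1+k/q)$. In particular,
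\begin{equation}
|\Gamma_{k,k}|\leq 4^k/2,\qquad \rho(\Gamma_{k,k})\leq 4N/k,\qquad \rho(\Gamma_{N,q})\leq1+N/q.
\label{eq:families}
\end{equation}

In Algorithm \ref{alg}, $\max^{(f+1)}$ denotes the $(f+1)$-th largest value, taken to be $0$ when there are at most $f$ values. Missing or malformed values are read as $0$. We also use the continuous, nondecreasing function
\[
\psi(y)=\max\big\{0,\ y-N\log\big(em(1+y/N)\big)\big\}\quad(y\geq0),\qquad\psi(y)=0\quad(y<0).
\]

\begin{algorithm}[t]
\caption{Tempered min-rule for each $i\in\cR$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\pi_{i,0}(\theta)=1/m$ and $z^{\gamma}_{i,0}(\theta)=0$, for all $\theta\in\Theta$ and $\gamma\in\Gamma$
\For{$t=1,2,\ldots$}
\State If $i$ is a sensor, set $\pi_{i,t}(\theta)\propto l_i(s_{i,t}|\theta)\pi_{i,t-1}(\theta)$ and $x_{i,t}(\theta)=-\log\pi_{i,t}(\theta)$
\State For all $\theta$ and $\gamma$, omitting the middle term if $i$ is a relay, set
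\begin{equation}
z^{\gamma}_{i,t}(\theta)=\max\Big\{z^{\gamma}_{i,t-1}(\theta),\ \big\lfloor x_{i,t}(\theta)/\gamma_i\big\rfloor,\ {\max_{j\in\mathcal{N}_i}}^{(f+1)}z^{\gamma}_{j,t-1}(\theta)\Big\}
\label{eq:update}
\end{equation}
\State Transmit all the values $z^{\gamma}_{i,t}(\theta)$
\State Set $y_{i,t}(\theta)=\min_{\gamma\in\Gamma}z^{\gamma}_{i,t}(\theta)$, and output $\mu_{i,t}(\theta)\propto\exp(-\psi(y_{i,t}(\theta)))$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Intuition behind the learning rule}: For fixed $\gamma$, update \eqref{eq:update} is a filtered min-rule in logarithmic form, applied to the tempered local beliefs $\pi_{v,t}^{1/\gamma_v}$. Such a rule propagates maxima of evidence safely, but cannot add. A sum, however, is an infimum of maxima:
\[
\sum_{v\in W}x_v=\inf\Big\{\max_{v\in W}\frac{x_v}{\gamma_v}\ :\ \gamma>0,\ \sum_v\gamma_v=1\Big\}.
\]
The agents therefore run one min-rule for each way in which misleading evidence might be shared among the sensors, and trust the most cautious one. Sums have been computed from extrema before, by a different, randomized method for reliable networks \cite{mosk}.

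\begin{remark}
We call the case $\Gamma=\{\mathbf{1}\}$ the \emph{plain min-rule}. It is a variant of \cite[Algorithm 2]{mitra} that filters on one side only, retains its previous value, and normalizes only at the output.
\end{remark}

\section{Limits of Resilient Learning}
\subsection{Statement of the Results}
We begin with the main result. The network is built in Section \ref{sec:network}, and the proof is in Appendix \ref{app:main}. Recall from \cite{mitra} that a graph is strongly $r$-robust with respect to the sensors if each nonempty set of relays has a member with at least $r$ neighbors outside the set.

\begin{theorem}
\label{thm:main}
Let $f\geq1$, and let $N\geq24f$ be a multiple of $3$. There is an acyclic graph $\cG_N$ with $N$ sensors and $O(fN^7\log N)$ agents, strongly $(2f+1)$-robust with respect to the sensors, and containing a relay $o$ with the following property. Let $\Theta=\{\theta_1,\theta_2\}$, and give all sensors the same likelihoods, with $\beta=\beta_v(\theta_1,\theta_2)>0$ and $\kappa=\max\{K_v(\theta_1,\theta_2),K_v(\theta_2,\theta_1)\}$. Then, for $4\leq B\leq2^N$:
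\begin{itemize}
\item \textbf{(Converse)}: For every $t$,
\begin{equation}
\varepsilon_o(t,B)\geq\frac1{16}\exp\big(-12\,\kappa\, t\log_2(N^8B)\big).
\label{eq:converse}
\end{equation}
\item \textbf{(Achievability)}:
\begin{equation}
\liminf_{t\to\infty}-\frac{\log\varepsilon_o(t,B)}{t}\geq\frac{\beta}{96}\log_2B.
\label{eq:achieve}
\end{equation}
\end{itemize}
In particular, for $N\leq B\leq2^N$, the minimax error exponent lies between $\frac{\beta}{96}\log_2B$ and $108\,\kappa\log_2B$.
\end{theorem}

The achievability part is a case of the next result, which holds on every network.

\begin{theorem}
\label{thm:bits}
Fix a network and an agent $i$. Suppose that $\sum_{v\in W}\beta_v(\theta,\theta')\geq\beta_0>0$ for all $\theta\neq\theta'$, all $f$-local $\cA\not\ni i$, and all $W\in\cW_i(\cA)$. Let $1\leq k\leq N$ be an integer, and let $B\geq\frac m2 4^k\log_2(n+2)$. If the graph is acyclic, $B\geq\frac m24^k$ suffices. Then, for $t>n$,
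\begin{equation}
\varepsilon_i(t,B)\leq e^{-\psi(\lambda)}+m2^Ne^{-\beta_0(t-n)/2},\qquad\lambda=\frac{k\beta_0(t-n)}{4N}-1.
\end{equation}
In particular, the error exponent is at least $k\beta_0/(4N)$.
\end{theorem}

We now turn to rates of rejection. Theorems \ref{thm:bits} and \ref{thm:rate} are proven in Appendix \ref{app:upper}.

\begin{theorem}
\label{thm:rate}
Fix any graph and likelihoods, an $f$-local set $\cA$, an agent $i\in\cR$, and $\theta\neq\ts$.
\begin{itemize}
\item \textbf{(Converse)}: Suppose that an oblivious rule is $C$-calibrated on every graph. Then there is an attack by $\cA$ under which $\limsup_{t}-\frac1t\log\mu_{i,t}(\theta)\leq R_i(\ts,\theta)$ a.s.
\item \textbf{(Achievability)}: Algorithm \ref{alg}, run with a covering family of weight $\rho$, is oblivious and $m$-calibrated on every graph. Under every attack, $\liminf_t-\frac1t\log\mu_{i,t}(\theta)\geq R_i(\ts,\theta)/\rho$ a.s. Moreover, for $t>n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
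\begin{equation}
-\log\mu_{i,t}(\theta)\geq\frac{(t-n)R_i(\ts,\theta)}{\rho}-NL\sqrt{2t\log\frac{2N}{\delta}}-N\log\big(em(1+Lt)\big)-\log\frac{2e}{\delta}.
\label{eq:finite}
\end{equation}
\end{itemize}
\end{theorem}

By \eqref{eq:families}, $\rho$ can be taken arbitrarily close to $1$. Thus $R_i(\ts,\theta)$ is the supremum of the rates that oblivious calibrated rules can guarantee. The families that approach it are exponentially large. The next result, proven in Appendix \ref{app:rate}, shows that no rule avoids an exponential cost.

\begin{theorem}
\label{thm:ratebarrier}
In the setting of Theorem \ref{thm:main}, let $K=K_v(\theta_1,\theta_2)$, and then make the $N/3$ sensors of the group $\cX_1$ in Section \ref{sec:network} uninformative. Consider any rule that is $C$-calibrated for this instance and uses $B$ bits by time $t$, where $4\leq B\leq2^N$. For $\ts=\theta_1$, there are an $f$-local set $\cA\not\ni o$ and an attack such that $R_o(\theta_1,\theta_2)\geq NK/6$ and yet, with probability at least $1/2$,
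\[
-\log\mu_{o,t}(\theta_2)\leq12\,K\,t\log_2(N^8B)+\log(16C).
\]
\end{theorem}

Say that a rule has \emph{efficiency} $\eta$ at time $t$ on a class of instances if $-\log\mu_{i,t}(\theta)\geq\eta\, tR_i(\ts,\theta)$ with probability greater than $1/2$, for every instance in the class, true state, $f$-local set, attack, $i\in\cR$, and $\theta\neq\ts$.

\begin{corollary}
\label{cor:eff}
Fix $f\geq1$, $m=2$, a pair of distinct likelihoods, and an integer $c\geq9$. Let $N\to\infty$ through multiples of $3$, with $n=N^8$, $t=N^c$ and $B=N^{c+2}$. Consider all instances in which each sensor either has the given likelihoods or is uninformative. The best efficiency at time $t$ of a $2$-calibrated rule that uses $B$ bits is
\[
\Theta\big(\log N/N\big),
\]
whether or not the rule is required to be oblivious. The plain min-rule has efficiency $(1-o(1))/N$. Without a limit on communication, efficiency $1-o(1)$ is achievable.
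\end{corollary}

\subsection{Discussion of the Results}
\noindent\textbf{Comments on Theorem \ref{thm:main}}: The loss requires both adversaries and limited communication. With $2^N$ bits, the exponent under the worst attack is of order $N$, as it is for a fusion center with no adversaries. With one bit per link and no adversaries, it is also of order $N$. Indeed, $o$ has a neighbor that hears $N/3$ sensors. If these send their maximum-likelihood decisions and the neighbor forwards the majority, the error probability is at most $2^{N/3}e^{-\beta tN/6}$.

Since \eqref{eq:converse} holds for every $t$, it also applies to rules that transmit at each step. If messages have length polynomial in $N$, then $-\frac1t\log\PP(\text{error})=O(\log N)$ in the worst case at all times polynomial in $N$, and a value of order $N$ cannot be reached before time $2^{\Omega(N)}$. The attack in our proof corrupts no sensor, and the bit limit is used only on links that enter $o$.

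\noindent\textbf{Comments on Theorem \ref{thm:rate}}: With uniform priors, \cite[Algorithm 2]{mitra} is itself calibrated. Its normalizer is at most $1$, so induction gives $\mu_{i,t}(\ts)\geq\min_{v\in\cR,\tau\leq t}\pi_{v,\tau}(\ts)$, and Ville's inequality gives $C=nm$. Under the robustness condition of \cite{mitra}, every nonempty closed set contains an agent with $K_v(\ts,\theta)>0$. Hence $R_i$ is at least the rate proven there, and it can be much larger. On a complete graph of $n>2f$ identical sensors with $f$ adversaries, $R_i=(n-2f)K$ in place of $K$, in agreement with the fusion-center value \cite{li}. The condition $R_i>0$ is the analogue of the condition for certified propagation \cite{tseng,pagourtzis}. The converse is a two-world simulation argument, of the kind used in \cite{pagourtzis,li,mallick}.

\noindent\textbf{Comments on Corollary \ref{cor:eff}}: The corollary concerns guarantees that hold on all networks. On particular graphs, such as the complete graph, inexpensive rules can do much better than the min-rule.

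\section{A Network on Which Pooling Is Hard}
\label{sec:network}
Let $M=N/3$, so that $M\geq8f$. Split the sensors into three groups $\cX_0,\cX_1,\cX_2$, each indexed by $[M]=\{1,\ldots,M\}$. Sensors have no neighbors. Let $Q$ be the power of two with $M^2<Q\leq2M^2$, so that $128\leq Q\leq N^2$. A \emph{line} is an affine map $\alpha:\mathbb{F}_Q\to\mathbb{F}_Q$. There are $Q^2$ lines, and two distinct lines agree in at most one point. We write the slope of a line as a string of $\log_2Q$ bits.

\begin{lemma}
\label{lem:design}
Let $d=2\log_2Q+2$. There are nonempty sets $S_\alpha\subseteq[M]$ of size at most $d$, one for each line $\alpha$, such that every $S\subseteq[M]$ with $|S|\leq M/2$ contains $S_\alpha$ for fewer than $M$ lines $\alpha$.
\end{lemma}
\begin{proof}
Form each $S_\alpha$ from $d$ independent uniform draws. A fixed $S$ contains $M$ or more of these sets with probability at most $(Q^22^{-d})^M=4^{-M}$. There are at most $2^M$ choices of $S$.
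\end{proof}

\textbf{Witnesses and gates:} A \emph{witness} is a relay whose neighbors are the sensors in $\cX_0$. Every other relay is a \emph{gate}. The neighbors of a gate are its \emph{inputs}, specified below, together with some private witnesses that transmit to no one else. An AND gate has at least one input and $2f$ private witnesses. An OR gate has two inputs and $2f-1$ private witnesses. The names describe how gates constrain closed sets; gates, like all agents, may run any rule.

\textbf{Detectors:} Let $w\in\{1,2\}$, and let $\cC$ be a set of lines. The detector $D_w(\cC)$ has one AND gate for each $\alpha\in\cC$, whose inputs are the sensors of $\cX_w$ indexed by $S_\alpha$. These gates are joined by a binary tree of OR gates, whose top gate is the output of the detector. Each use of a detector below has its own gates.

\textbf{Ladders:} There is one ladder for each $p\in\mathbb{F}_Q$; we suppress $p$ from the notation for its parts. Its stages $j=1,\ldots,J$ enumerate the triples $(e,\xi,\nu)\in[M]\times\mathbb{F}_Q\times[\log_2Q]$. For stage $j=(e,\xi,\nu)$ and $b\in\{0,1\}$, let
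\[
\cC_{j,b}=\{\alpha:\ \alpha(p)=\xi,\ \text{and bit $\nu$ of the slope of $\alpha$ equals $b$}\}.
\]
The ladder starts with two \emph{bottom witnesses} $u_{0,0}$ and $u_{0,1}$. For each $b\in\{0,1\}$, stage $j$ has three gates with the following inputs:
\begin{equation}
r_{j,b}=\mathrm{AND}\big(D_1(\cC_{j,b}),\,D_2(\cC_{j,1-b})\big),\qquad
g_{j,b}=\mathrm{OR}(r_{j,b},\,u_{j-1,b}),\qquad
u_{j,b}=\mathrm{OR}(g_{j,0},\,g_{j,1}).
\label{eq:ladder}
\end{equation}
The \emph{top} of the ladder is $u_{J,0}$. Finally, $o$ is an AND gate whose inputs are the $Q$ tops.

This defines $\cG_N$. It has $Q$ ladders, each with $MQ\log_2Q$ stages of $O(fQ)$ agents, for a total of $O(fN^7\log N)$. The graph is acyclic, and every relay has at least $2f+1$ neighbors. Strong $(2f+1)$-robustness follows by considering the first member of a set of relays in topological order. The next lemma shows that no attack can separate $o$ from a constant fraction of the evidence.

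\begin{lemma}
\label{lem:large}
For every $f$-local $\cA\not\ni o$, each $W\in\cW_o(\cA)$ contains at least $M/2$ sensors.
\end{lemma}
\begin{proof}
Each member of $W$ has at most $2f$ neighbors outside $W$. If $W$ contains a witness, it therefore contains at least $M-2f\geq M/2$ sensors. Suppose it contains no witness. Then each AND gate in $W$ has all its inputs in $W$, and each OR gate in $W$ has an input in $W$.

In particular, $W$ contains the top of each ladder $p$. Descend from the top within $W$. Since the descent cannot reach a bottom witness, it reaches some $r_{j,b}$. Descending through both detectors, we find lines $\alpha\in\cC_{j,b}$ and $\alpha'\in\cC_{j,1-b}$ such that $W$ contains the sensors $S_\alpha$ of $\cX_1$ and the sensors $S_{\alpha'}$ of $\cX_2$. These lines are distinct and agree at $p$. The pair $(\alpha,\alpha')$ thus determines $p$, and we obtain $Q>M^2$ distinct pairs. By Lemma \ref{lem:design}, this is impossible if $|W\cap\cX_1|$ and $|W\cap\cX_2|$ are both at most $M/2$.
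\end{proof}

\textbf{Intuition behind the attack}: A bottom witness hears $M$ sensors, so its verdict is very reliable. At each of several stages, the adversaries supply a second version of everything below that stage. The top of a ladder then receives exponentially many versions of the verdict. Each version is consistent with a different small set of sensors having drawn misleading signals, and the top cannot tell which set did. Agent $o$ can tell, by comparing the ladders, but it has no way to ask for the right version. The tops must therefore forward a substantial part of what they received.

\section{Conclusion}
We showed that Byzantine agents can raise the cost of pooling evidence from one bit per link to exponentially many. On the hardest networks, $B$ bits collect the evidence of $\Theta(\log B)$ sensors, and tempered min-rules attain this bound. We also identified the optimal rate of oblivious calibrated learning, and showed that the min-rule's guarantee is within a logarithmic factor of the best one available with polynomial communication. Our construction uses one-way links, a local bound on the adversaries, and the absence of signatures. We do not know whether the logarithmic law persists without any one of these features, and we have not tried to minimize the number of relays.

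\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
For \eqref{eq:achieve}, Lemma \ref{lem:large} allows us to apply Theorem \ref{thm:bits} with $m=2$, $\beta_0=N\beta/6$, and $k=\lfloor\log_4B\rfloor\geq\frac14\log_2B$. The exponent is then at least $k\beta/24\geq\frac{\beta}{96}\log_2B$.

For \eqref{eq:converse}, fix a rule that uses $B$ bits by time $t$, and set $h=\lceil\log_QB\rceil+3$. Since $B\leq2^{3M}$, $Q\geq128$ and $M\geq8$, we have $h\leq3M/7+4\leq M$. Since $d\leq3\log_2Q$ and $Q\leq N^2$, we also have
\begin{equation}
Q^h\geq BQ^3,\qquad hd\leq3\log_2(N^8B).
\label{eq:params}
\end{equation}
We will define two fictitious executions on a tree, show that $o$ cannot tell them apart, and then realize each by an $f$-local attack.

\subsection{Two executions on a tree}
Let $\mathcal{T}$ be the tree whose nodes are the directed paths of $\cG_N$ that end at $o$. A path is a \emph{copy} of its first agent, and its children are its extensions by one edge. The tree is finite, its root is $o$, and its leaves are copies of sensors. Within ladder $p$, the copies of bottom witnesses correspond to strings $\sigma\in\{0,1\}^J$, through the descent
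\begin{equation}
u_{J,0},\ g_{J,\sigma_J},\ u_{J-1,\sigma_J},\ g_{J-1,\sigma_{J-1}},\ \ldots,\ g_{1,\sigma_1},\ u_{0,\sigma_1}.
\label{eq:descent}
\end{equation}

\textbf{Addresses:} Let $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_h)$ be a list of lines. Stage $(e,\xi,\nu)$ of ladder $p$ is \emph{active} if $e\leq h$ and $\xi=\alpha_e(p)$. Otherwise it is \emph{idle}. Define the address $a^p\in\{0,1\}^J$ by letting $a^p_j$ be bit $\nu$ of the slope of $\alpha_e$ if $j=(e,\xi,\nu)$ is active, and $a^p_j=0$ if $j$ is idle. At an active stage, $\alpha_e\in\cC_{j,a^p_j}$.

\textbf{Signs:} Each copy of a witness receives a sign in $\{1,2\}$. At each copy of a gate, $f-1$ private witnesses have sign $1$, and $f-1$ have sign $2$. The remaining private witnesses, two for an AND gate and one for an OR gate, are called \emph{spare}. Their signs are as follows.
\begin{center}
\begin{tabular}{l|c}
Gate & Spare signs\\ \hline
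$o$; AND gates of detectors; $r_{j,b}$ at an active stage & $1,2$\\
$r_{j,0}$ at an idle stage & $1,1$\\
$r_{j,1}$ at an idle stage & $2,2$\\
$u_{j,b}$ for $j\geq1$; OR gates of a detector $D_1$ & $1$\\
$g_{j,b}$; OR gates of a detector $D_2$ & $2$
\end{tabular}
\end{center}
The bottom witness of ladder $p$ at position $\sigma$ has sign $Z_p(\sigma)$, where $Z_p:\{0,1\}^J\to\{1,2\}$ is a table.

\textbf{Execution:} Give each sensor two independent \emph{tapes}. Tape $w$ holds private randomness and $t$ signals drawn under $\theta_w$. As sensors have no neighbors, a tape and the common randomness determine what a sensor sends on each of its links. A copy of a sensor in $\cX_0$ plays the tape given by the sign of its parent. Every copy of a sensor in $\cX_1$ plays tape $2$, and every copy of a sensor in $\cX_2$ plays tape $1$. Each copy of a relay runs the rule on the messages of its children, with fresh private randomness, and sends its parent what the rule prescribes for that link.

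Let $\Xi$ collect all tapes, the randomness of all copies of relays, and the common randomness. Let $T_p$ be the message sequence that the root receives from the top of ladder $p$. The root's output is a function of $\Xi$ and $(T_p)_p$. The signs within ladder $p$ depend on $\boldsymbol\alpha$ only through the set of active stages. Hence
\begin{equation}
T_p\ \text{is a function of}\ \ \Xi,\ \ \big(\alpha_e(p)\big)_{e\leq h},\ \text{ and }\ Z_p.
\label{eq:local}
\end{equation}

For $w\in\{1,2\}$, define the law $\mathbf{P}_w$ as follows. The lines $\alpha_e$ are independent and uniform. Given the lines, $Z_p(a^p)=w$ for every $p$, and all other table entries are independent and uniform. The variable $\Xi$ is independent of the lines and the tables.

\begin{lemma}
\label{lem:index}
The laws of $(\boldsymbol\alpha,\Xi,(T_p)_p)$ under $\mathbf{P}_1$ and $\mathbf{P}_2$ are at total variation distance at most $1/4$.
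\end{lemma}
\begin{proof}
The pair $(\boldsymbol\alpha,\Xi)$ has the same law in both cases, and given this pair the $T_p$ are independent. The distance is therefore at most $\sum_p\mathbb{E}\Delta_p$, where $\Delta_p$ is the distance between the two conditional laws of $T_p$.

Fix $p$, and condition on $\Xi$ and on the values $\alpha_e(p)$. By \eqref{eq:local}, $T_p=\varphi(Z_p)$ for a fixed function $\varphi$ with at most $2^B$ values. The slope of a uniform line is independent of its value at $p$, so $a^p$ is uniform on a set $\Sigma$ of $Q^h$ strings.

Let $Z$ be a completely uniform table. Let $\Delta(\sigma)$ be the distance between the laws of $\varphi(Z)$ given $Z(\sigma)=1$ and given $Z(\sigma)=2$, so that $\Delta_p=\Delta(a^p)$. Each of these laws is at distance $\Delta(\sigma)/2$ from their average. Pinsker's inequality and the independence of the entries of $Z$ give
\[
\sum_{\sigma\in\Sigma}\frac{\Delta(\sigma)^2}{2}\leq\sum_{\sigma\in\Sigma}I\big(Z(\sigma);\varphi(Z)\big)\leq I\big(Z;\varphi(Z)\big)\leq B\log2.
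\]
By the Cauchy--Schwarz inequality and \eqref{eq:params}, $\mathbb{E}\Delta_p\leq\sqrt{(2\log2)/Q^3}$. Summing over $p$ gives at most $\sqrt{(2\log2)/Q}<1/4$.
\end{proof}

\subsection{Realizing the executions}
Let $E_w$ be the set of sensors of $\cX_w$ indexed by $\bigcup_{e\leq h}S_{\alpha_e}$, so that $|E_w|\leq hd$.

\begin{lemma}
\label{lem:realize}
Fix $w\in\{1,2\}$ and $\boldsymbol\alpha$. There are an $f$-local set $\cA_w$, containing neither $o$ nor any sensor, and an attack with the following property. If the sensors in $E_w$ draw their signals under $\theta_{3-w}$, and all other sensors draw theirs under $\theta_w$, then the output of $o$ in $\cG_N$ has the law of the root's output under $\mathbf{P}_w(\cdot\,|\,\boldsymbol\alpha)$.
\end{lemma}
\begin{proof}
We select a subtree of $\mathcal{T}$ from the root downwards, by saying which children of each kept node are \emph{kept} and which are \emph{dropped}. Sensors are never dropped. A kept gate keeps its private witnesses of sign $w$ and drops the others. The root keeps all its inputs. In ladder $p$, write $a=a^p$, and call the descent \eqref{eq:descent} with $\sigma=a$ the \emph{spine}. At each stage $j$, we proceed as follows.
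\begin{itemize}
\item If $w=1$, the $u$-gate on the spine keeps $g_{j,a_j}$ and drops $g_{j,1-a_j}$. The gate $g_{j,a_j}$ keeps both inputs.
\item If $w=2$, the $u$-gate on the spine keeps both inputs. The gate $g_{j,a_j}$ keeps $u_{j-1,a_j}$ and drops $r_{j,a_j}$. The gate $g_{j,1-a_j}$ keeps $r_{j,1-a_j}$ and drops $u_{j-1,1-a_j}$.
\end{itemize}
In both cases the whole spine is kept, along with exactly one $r$-gate per stage. By \eqref{eq:ladder}, the inputs of this gate are $D_w(\cC_{j,a_j})$ and $D_{3-w}(\cC_{j,1-a_j})$. We keep all gates of the second detector. If the stage is idle, we drop the output of the first detector. If the stage $j=(e,\xi,\nu)$ is active, then $\alpha_e\in\cC_{j,a_j}$. In that case we keep the path in the first detector from its output to the AND gate of $\alpha_e$, and drop the other input of each OR gate on the path.

The selection has three properties.

\emph{(a) Each kept node drops at most $f$ children.} A kept gate drops $f-1$ private witnesses that are not spare, so we must check that it drops at most one other child. An AND gate with spare signs $1,2$ drops one spare witness and no input. At an idle stage $a_j=0$, so the kept $r$-gate has spare signs $w,w$; it drops one input and no spare witness. An OR gate with spare sign $w$ drops one input and keeps its spare witness. An OR gate with spare sign $3-w$ drops its spare witness and keeps both inputs.

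\emph{(b) Kept leaves play real tapes.} Call tape $3-w$ real for the sensors in $E_w$, and call tape $w$ real for all other sensors. Every kept witness has sign $w$; for the bottom of the spine, this is the condition $Z_p(a^p)=w$. Kept leaves in $\cX_0$ thus play tape $w$. Leaves in $\cX_{3-w}$ always play tape $w$. Kept leaves in $\cX_w$ play tape $3-w$, and they belong to $E_w$, since they are inputs of the AND gate of some $\alpha_e$.

\emph{(c) The kept and dropped relays are copies of distinct agents.} Among relays, only the gates $g_{j,b}$ have more than one outgoing link, namely to $u_{j,0}$ and $u_{j,1}$. At each stage only one copy of a $u$-gate is kept, the one on the spine. The claim follows by induction from the root.

Let $\cA_w$ consist of the agents that have a dropped copy. By (c), agents with a kept copy are regular, and by (a) each has at most $f$ neighbors in $\cA_w$. The only other agents that can have a neighbor in $\cA_w$ are the $u$-gates off the spine. Each has at most one, namely $g_{j,1-a_j}$. Thus $\cA_w$ is $f$-local.

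The attack is as follows. The adversaries draw the tables from $\mathbf{P}_w(\cdot\,|\,\boldsymbol\alpha)$, draw all tapes that are not real, and draw the randomness of the relay copies in the subtrees rooted at dropped nodes. They simulate these subtrees step by step. When a leaf must play a real tape, they use the messages that the actual sensor has sent on the corresponding link. Each agent in $\cA_w$ sends what its dropped copy sends, on the link to that copy's parent, and is silent on any other link.

Identify the real tapes with the actual signals and randomness of the sensors, and the randomness of each kept relay copy with that of its agent. Under the signal distribution in the lemma, all these variables have the joint law required by $\mathbf{P}_w(\cdot\,|\,\boldsymbol\alpha)$. By (b) and induction on time, each relay with a kept copy receives exactly the messages that the copy receives. In particular, this holds for $o$.
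\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:main}, converse}):
For fixed $w$ and $\boldsymbol\alpha$, let $\tilde P$ be the law of the execution in Lemma \ref{lem:realize}. Let $P$ be the law of the execution under the same attack when all sensors draw their signals under $\theta_w$. Then $P$ is an admissible execution with $\ts=\theta_w$. Both executions are the same function of the signals and the randomness, and only the laws of the signals in $E_w$ differ. Hence, by \eqref{eq:params},
\begin{equation}
D(\tilde P\|P)\leq t\sum_{v\in E_w}K_v(\theta_{3-w},\theta_w)\leq3\kappa t\log_2(N^8B).
\label{eq:kl}
\end{equation}
For any event $F$, the data-processing inequality applied to the indicator of $F$ gives
\begin{equation}
\tilde P(F)\log\frac{1}{P(F)}\leq D(\tilde P\|P)+\log2.
\label{eq:change}
\end{equation}
By Lemma \ref{lem:index}, $\mathbf{P}_1(\hat\theta_{o,t}\neq\theta_1)+\mathbf{P}_2(\hat\theta_{o,t}\neq\theta_2)\geq3/4$. So there are $w$ and $\boldsymbol\alpha$ with $\mathbf{P}_w(\hat\theta_{o,t}\neq\theta_w\,|\,\boldsymbol\alpha)\geq1/4$. For this choice, the event $F=\{\hat\theta_{o,t}\neq\theta_w\}$ has $\tilde P(F)\geq1/4$ by Lemma \ref{lem:realize}. Inequality \eqref{eq:change} gives $P(F)\geq\frac1{16}e^{-4D(\tilde P\|P)}$, and \eqref{eq:kl} yields \eqref{eq:converse}.
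\end{proof}

\section{Proofs of Theorems \ref{thm:bits} and \ref{thm:rate}}
\label{app:upper}
We first record a deterministic property of \eqref{eq:update}. We set $x_{v,t}=0$ for relays.

\begin{lemma}
\label{lem:sandwich}
Run \eqref{eq:update} for one hypothesis, with arbitrary inputs $x_{v,\tau}\geq0$ and a covering family of weight $\rho$. Under every attack, each $i\in\cR$ satisfies
\[
y_{i,t}\leq\sum_{v\in\cR}\max_{1\leq\tau\leq t}x_{v,\tau}\quad(t\geq1),\qquad\quad
\rho\,(y_{i,t}+1)\geq\min_{W\in\cW_i(\cA)}\sum_{v\in W}x_{v,t-n}\quad(t>n).
\]
\end{lemma}
\begin{proof}
Let $\bar x_v=\max_{\tau\leq t}x_{v,\tau}$ for regular sensors, and $\bar x_v=0$ for adversarial ones. The $(f+1)$-th largest value that a regular agent receives is at most the value of one of its regular neighbors. By induction, $z^\gamma_{i,t}\leq\max_v\bar x_v/\gamma_v$ for each $\gamma$. Applying the covering property to $\bar x$ gives the first inequality.

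For the second, choose $\gamma$ with $z^\gamma_{i,t}=y_{i,t}$, and let $W_\tau=\{v\in\cR:z^\gamma_{v,\tau}\leq y_{i,t}\}$. The $n+1$ sets $W_{t-n}\supseteq\cdots\supseteq W_t$ all contain $i$. Hence $W_\tau=W_{\tau+1}$ for some $t-n\leq\tau<t$. This set is closed, because a member with $f+1$ neighbors in $\cR\setminus W_\tau$ would not belong to $W_{\tau+1}$. Each sensor $v$ in it satisfies $\lfloor x_{v,t-n}/\gamma_v\rfloor\leq y_{i,t}$, and so $x_{v,t-n}\leq\gamma_v(y_{i,t}+1)$. Summing over $v$ completes the proof.
\end{proof}

The next lemma bounds the total evidence that regular sensors ever hold against the truth.

\begin{lemma}
\label{lem:tail}
Let $Y=\sum_{v\in\cR}\sup_tx_{v,t}(\ts)$. Then $\PP(Y\geq y)\leq e^{-\psi(y)}$ for all $y$, and $\PP(\psi(Y)\geq u)\leq e^{-u}$ for all $u$.
\end{lemma}
\begin{proof}
For a sensor $v$, the process $1/(m\pi_{v,t}(\ts))$ is an average of likelihood ratios, and hence a nonnegative martingale with mean $1$. Ville's inequality gives $\PP(\sup_tx_{v,t}(\ts)\geq\log m+u)\leq e^{-u}$. Consequently, $\mathbb{E}\exp((1-\epsilon)\sup_tx_{v,t}(\ts))\leq m/\epsilon$ for $0<\epsilon\leq1$. By independence,
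\[
\PP(Y\geq y)\leq(m/\epsilon)^Ne^{-(1-\epsilon)y}.
\]
For $y\geq0$, taking $\epsilon=N/(N+y)$ proves the first claim; for $y<0$ it is trivial. For the second claim with $u>0$, apply the first at the least $y$ with $\psi(y)=u$.
\end{proof}

Below we use the log-likelihood ratio
\[
\Lambda_{v,t}=\sum_{\tau=1}^t\log\frac{l_v(s_{v,\tau}|\ts)}{l_v(s_{v,\tau}|\theta)}=\log\frac{\pi_{v,t}(\ts)}{\pi_{v,t}(\theta)}\leq x_{v,t}(\theta),
\]
with $\Lambda_{v,t}=0$ for relays.

\begin{proof}(\textbf{Theorem \ref{thm:bits}}):
The bound is trivial if $\lambda\leq0$, so let $\lambda>0$. Run \eqref{eq:update} with $\Gamma_{k,k}$, using the input $0$ before time $t-n$ and the fixed input $x_{v,t-n}(\theta)$ from then on. Agent $i$ decides on any $\theta$ with $y_{i,t}(\theta)<\lambda$, and arbitrarily if there is none.

Comparison with $\lambda$ commutes with order statistics, so the agents need only exchange the indicators of $z^\gamma_{v,\tau}(\theta)\geq\lambda$. There are at most $\frac m24^k$ of these. Each is nondecreasing in time and vanishes before $t-n$, so it has at most $n+2$ possible histories. On an acyclic graph, the agents can instead speak once each, in topological order. This produces the final values of the execution in which each adversary repeats its one message from time $t-n$ on. The rule therefore meets the stated budgets.

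An error requires $y_{i,t}(\ts)\geq\lambda$, or $y_{i,t}(\theta)<\lambda$ for some $\theta\neq\ts$. By Lemmas \ref{lem:sandwich} and \ref{lem:tail}, the first event has probability at most $e^{-\psi(\lambda)}$. By Lemma \ref{lem:sandwich} and \eqref{eq:families}, the second implies that
\[
\sum_{v\in W}\Lambda_{v,t-n}\leq\rho(\lambda+1)\leq\beta_0(t-n)
\]
for some $W\in\cW_i(\cA)$. For fixed $\theta$ and $W$, we have $\mathbb{E}\exp(-\frac12\sum_{v\in W}\Lambda_{v,t-n})\leq e^{-\beta_0(t-n)}$. By Markov's inequality, the displayed event has probability at most $e^{-\beta_0(t-n)/2}$. It depends on $W$ only through the sensors in $W$, so a union bound over at most $m2^N$ events completes the proof.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thm:rate}}):
Write $R=R_i(\ts,\theta)$. We start with achievability. Since $\psi\geq0$, Lemma \ref{lem:sandwich} gives, for all $t$,
\begin{equation}
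\mu_{i,t}(\ts)\geq\frac{e^{-\psi(Y)}}{m},\qquad-\log\mu_{i,t}(\theta)\geq\psi(y_{i,t}(\theta))-\psi(Y).
\label{eq:beliefs}
\end{equation}
The first inequality and Lemma \ref{lem:tail} give $m$-calibration. Lemma \ref{lem:sandwich} and the strong law of large numbers give $\liminf_t y_{i,t}(\theta)/t\geq R/\rho$ a.s. The asymptotic rate follows, since $Y<\infty$ a.s.\ and $\psi(y)/y\to1$.

For \eqref{eq:finite}, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, all regular sensors satisfy $\Lambda_{v,t-n}\geq(t-n)K_v(\ts,\theta)-L\sqrt{2t\log(2N/\delta)}$. In that case,
\[
y_{i,t}(\theta)\geq\hat y:=\frac{(t-n)R}{\rho}-NL\sqrt{2t\log(2N/\delta)}-1.
\]
As $\hat y\leq NLt$, we have $\psi(\hat y)\geq\hat y-N\log(em(1+Lt))$. Also, $\psi(Y)\leq\log(2/\delta)$ with probability at least $1-\delta/2$. Substituting into \eqref{eq:beliefs} gives \eqref{eq:finite}.

For the converse, let $W\in\cW_i(\cA)$ attain $R$. In the attack, each agent in $\cA$ runs the rule as if it had no neighbors, on signals that it simulates under $\theta$. Let $P$ be the law of this execution.

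Consider a second execution, with law $P'$, on the graph obtained by deleting all edges into $\cA$. The true state is $\theta$, and the regular agents are $W\cup\cA$. The agents in $\cR\setminus W$ are adversarial, and run the rule on signals simulated under $\ts$. This adversarial set is $f$-local, because $W$ is closed and the agents in $\cA$ have no neighbors.

Since the rule is oblivious, $\mu_{i,t}$ is the same function of the real and simulated signals and the randomness in both executions. Only the signals of $W$ have different laws, so the log-likelihood ratio of $P$ to $P'$ up to time $t$ is $\Lambda_t=\sum_{v\in W}\Lambda_{v,t}$. Calibration under $P'$ gives, for $\epsilon>0$,
\[
P\big(\mu_{i,t}(\theta)\leq e^{-(R+2\epsilon)t},\ \Lambda_t\leq(R+\epsilon)t\big)\leq e^{(R+\epsilon)t}\,Ce^{-(R+2\epsilon)t}=Ce^{-\epsilon t}.
\]
These bounds are summable in $t$, and $\Lambda_t/t\to R$ a.s.\ under $P$. By the Borel--Cantelli lemma, $\limsup_t-\frac1t\log\mu_{i,t}(\theta)\leq R+2\epsilon$ a.s. Letting $\epsilon\to0$ along a sequence completes the proof.
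\end{proof}

\section{Proofs of Theorem \ref{thm:ratebarrier} and Corollary \ref{cor:eff}}
\label{app:rate}
\begin{proof}(\textbf{Theorem \ref{thm:ratebarrier}}):
Lemmas \ref{lem:index} and \ref{lem:realize} do not require the sensors to have equal likelihoods, so they apply here. Put $H=3Kt\log_2(N^8B)$, and let
\[
F=\big\{\mu_{o,t}(\theta_2)\leq e^{-4H}/(16C)\big\}.
\]
Take $w=2$ and any $\boldsymbol\alpha$, and define $P$ and $\tilde P$ as in Appendix \ref{app:main}. Calibration gives $P(F)\leq e^{-4(H+\log2)}$. The first inequality in \eqref{eq:kl}, with \eqref{eq:params}, gives $D(\tilde P\|P)\leq H$. By \eqref{eq:change}, $\tilde P(F)\leq1/4$. Averaging over $\boldsymbol\alpha$ gives $\mathbf{P}_2(F)\leq1/4$, and so $\mathbf{P}_1(F)\leq1/2$ by Lemma \ref{lem:index}.

Fix $\boldsymbol\alpha$ with $\mathbf{P}_1(F\,|\,\boldsymbol\alpha)\leq1/2$, and use the set $\cA_1$ and the attack of Lemma \ref{lem:realize}. The sensors in $E_1\subseteq\cX_1$ are uninformative, so the execution in that lemma is an admissible one with $\ts=\theta_1$. This proves the bound on the belief.

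It remains to show that each $W\in\cW_o(\cA_1)$ contains at least $M/2=N/6$ sensors of $\cX_0\cup\cX_2$. This is clear if $W$ contains a witness, so suppose it does not. We use the selection in Lemma \ref{lem:realize} with $w=1$, recalling that kept children are regular. A kept gate in $W$ with $f$ kept private witnesses must have all its kept inputs in $W$. A kept gate in $W$ with $f-1$ kept private witnesses and two kept inputs must have at least one input in $W$. No gate in $W$ can have $f+1$ kept private witnesses.

It follows that $W$ contains the top of each ladder $p$. Descending the spine within $W$, we must leave it at some gate $r_{j,a^p_j}$, since the spine ends in a witness. At an idle stage this gate has $f+1$ kept private witnesses, so $j=(e,\xi,\nu)$ is active. The gate then has both inputs in $W$. Descending through $D_2(\cC_{j,1-a^p_j})$, we find a line $\alpha'\neq\alpha_e$ with $\alpha'(p)=\alpha_e(p)$ such that $W$ contains the sensors $S_{\alpha'}$ of $\cX_2$.

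A given line $\alpha'$ arises in this way for at most one $p$ per value of $e$. We therefore obtain at least $Q/h>M$ distinct lines, and Lemma \ref{lem:design} gives $|W\cap\cX_2|>M/2$.
\end{proof}

\begin{proof}(\textbf{Corollary \ref{cor:eff}}):
For large $N$, add isolated relays to $\cG_N$ until it has $N^8$ agents. By Theorem \ref{thm:ratebarrier}, efficiency $\eta$ requires $\eta\,tNK/6\leq12Kt\log_2(N^8B)+\log32$. Hence $\eta=O(\log N/N)$.

In the other direction, apply \eqref{eq:finite} with $\delta=1/4$. On the instances considered, $R_i$ is either zero or at least a positive constant. The subtracted terms are $O(N\sqrt{t\log N})=o(t/N)$, and $n=o(t)$. Thus any covering family of weight $\rho\leq4N$ gives efficiency $(1-o(1))/\rho$.

Take $\Gamma_{k,k}$ with $k=\lfloor\log_4N\rfloor$, whose weight is $O(N/\log N)$. Each message consists of at most $N$ integers. By the proof of Lemma \ref{lem:sandwich}, the values of regular agents up to time $t$ never exceed $k(Lt+\log2)$, so capping them at this level changes nothing. The rule then uses $O(tN\log N)\leq B$ bits. The last two claims follow by taking the families $\{\mathbf{1}\}$ and $\Gamma_{N,N^2}$.
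\end{proof}

\begin{thebibliography}{99}
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games and Economic Behavior}, vol. 76, 2012.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Automatic Control}, vol. 62, 2017.
\bibitem{lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Information Theory}, vol. 64, 2018.
\bibitem{su} L. Su and N. H. Vaidya, ``Defending non-Bayesian learning against adversarial attacks,'' \emph{Distributed Computing}, vol. 32, 2019.
\bibitem{mitra} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience,'' arXiv:1907.03588, 2019.
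\bibitem{wu} B. Wu, S. Carr, S. Bharadwaj, Z. Xu, and U. Topcu, ``Byzantine-resilient distributed hypothesis testing with time-varying network topology,'' arXiv:2008.00164, 2020.
\bibitem{mitraquant} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed inference with sparse and quantized communication,'' \emph{IEEE Trans. Signal Processing}, vol. 69, 2021.
\bibitem{scala} F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.
\bibitem{ren} X. Ren, J. Yan, and Y. Mo, ``Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency,'' \emph{IEEE Trans. Signal Processing}, vol. 66, 2018.
\bibitem{li} Z. Li, Y. Mo, and F. Hao, ``Game theoretical approach to sequential hypothesis test with Byzantine sensors,'' arXiv:1909.02909, 2019.
\bibitem{mallick} A. Mallick and I. Chebolu, ``What information survives authenticated Byzantine communication?'' arXiv:2611.30473, 2026.
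\bibitem{koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial behavior,'' in \emph{Proc. ACM PODC}, 2004.
\bibitem{tseng} L. Tseng, N. Vaidya, and V. Bhandari, ``Broadcast using certified propagation algorithm in presence of Byzantine faults,'' \emph{Information Processing Letters}, vol. 115, 2015.
\bibitem{pagourtzis} A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, ``Reliable broadcast with respect to topology knowledge,'' \emph{Distributed Computing}, vol. 30, 2017.
\bibitem{srinathan} K. Srinathan, C. Pandu Rangan, and R. Kumaresan, ``On exponential lower bound for protocols for reliable communication in networks,'' in \emph{Information Theoretic Security (ICITS 2007)}, Springer, 2009.
\bibitem{flm} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distributed Computing}, vol. 1, 1986.
\bibitem{knr} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Computational Complexity}, vol. 8, 1999.
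\bibitem{ramdas} A. Ramdas, P. Gr\"unwald, V. Vovk, and G. Shafer, ``Game-theoretic statistics and safe anytime-valid inference,'' \emph{Statistical Science}, vol. 38, 2023.
\bibitem{mosk} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Information Theory}, vol. 54, 2008.
\end{thebibliography}
\end{document}
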